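\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{standassumption}{Standing Assumption}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\blam}{\bm{\lambda}}
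\newcommand{\NC}{\mathrm{N}}

\title{\bf A short convergence proof for relaxed-inertial forward-backward-forward stochastic generalized Nash equilibrium seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cui, Franci, Grammatico, Shanbhag and Staudigl that the relaxed inertial stochastic forward-backward-forward algorithm converges almost surely to a variational equilibrium of a monotone game with shared constraints. The proof tracks the point at which the iterates would come to rest under inertia alone. This gives an energy that is a sum of two squares and, up to a summable deterministic error, a supermartingale. The argument covers every sequence of inertial parameters in $[0,\bar\alpha]$ with $\bar\alpha<1$, whereas the original proof treats non-decreasing ones. It also doubles the range of step sizes.
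\end{abstract}

\section{Introduction}

In a stochastic generalized Nash equilibrium problem, several agents minimize expected costs while competing for shared resources. Networked Cournot markets with uncertain demand are a typical example. The agents can only sample their gradients, and the game operator is often monotone without being cocoercive. For this setting, Cui, Franci, Grammatico, Shanbhag and Staudigl \cite{CFGSS} proposed the relaxed inertial stochastic forward-backward-forward (RISFBF) algorithm. It combines the distributed splitting of Yi and Pavel \cite{YP} with Tseng's method \cite{Tseng}, mini-batches, inertia and relaxation. Their main result is the almost sure convergence of the actions to a variational equilibrium.

The proof in \cite{CFGSS} and its Hilbert space extension \cite{CSSV} compare each noisy step with a noise-free residual and derive a second-order recursion for the distance from the iterate $X_k$ to a solution $p$. Like the deterministic analyses \cite{BSV,MFP,MRV}, they follow the approach of Alvarez and Attouch \cite{AA}, in which the energy contains a difference of the form $\norm{X_k-p}^2-\alpha_k\norm{X_{k-1}-p}^2$. The negative term creates three further tasks. One has to bound the energy from below. One has to compare its coefficients at consecutive iterations, which is why the inertial parameters $\alpha_k$ are taken non-decreasing (or, in \cite{MRV}, decreasing sufficiently fast to a limit). Finally, one has to recover convergence of $\norm{X_k-p}$ by a separate argument.

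The proof given here needs neither the residual nor any of these three steps. Its energy is visibly nonnegative, telescopes for every inertial sequence, and is asymptotically a squared distance. The work consists of two expansions of a square (Lemmas \ref{lem:step} and \ref{lem:energy}) and a one-line bound on the relaxation parameter. The only limit theorem from probability that we use is the convergence of nonnegative supermartingales.

Several ingredients are known. The weights $1+s_k$ below are those of Attouch and Cabot \cite{AC}, and the auxiliary point $P_k$ is a standard device for heavy-ball methods \cite{GFJ,SGD}. Lemma \ref{lem:step} is a noisy form of the separating-hyperplane view of Tseng's method \cite{SS,Gis}. As in \cite[Prop.~3.5]{MRV}, it gains room by using the monotonicity of the forward operator a second time. The closing argument is that of Opial \cite{Opial}, in the stochastic form found in \cite{CP}. What is new, to our knowledge, is the energy \eqref{eq:H} and the proof it leads to.

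\subsection{Basic Notation}

For a symmetric matrix $\Psi\succ0$, let $\inner{x,y}_\Psi=\inner{\Psi x,y}$, with norm $\norm{\cdot}_\Psi$. We write $|A|$ for the spectral norm of a matrix and $\col(\cdot)$ for stacked vectors. The indicator $\iota_C$ is $0$ on $C$ and $+\infty$ elsewhere, and $\NC_C=\partial\iota_C$ is the normal cone. An operator $T$ has resolvent $\mathrm{J}_T=(\Id+T)^{-1}$ and zero set $\zer T$. If $\phi$ is proper, convex and lower semicontinuous, then $\partial\phi$ is monotone with closed graph, and $\prox_\phi=\mathrm{J}_{\partial\phi}$ is everywhere defined and nonexpansive \cite{Roc}.

\section{Mathematical Setup}

The model and the assumptions are those of \cite{CFGSS}. To keep the paper self-contained, we also prove the standard reduction to a monotone inclusion \cite{YP}.

\subsection{Generalized Nash equilibrium problems}

Agent $i\in\{1,\dots,N\}$ selects $u_i\in\R^{d_i}$ and pays $f_i(\bu)+g_i(u_i)$, where $\bu=\col(u_1,\dots,u_N)\in\R^d$. With $D=[D_1\mid\dots\mid D_N]\in\R^{m\times d}$ and $b=\sum_ib_i$, the joint action has to lie in
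\[
\mathcal C=\{\bu\in\mathsf U\mid D\bu\le b\},\qquad \mathsf U=\mathsf U_1\times\dots\times\mathsf U_N .
\]

\begin{standassumption}
Each $g_i$ is proper, convex and lower semicontinuous, with compact domain $\mathsf U_i$. Each $f_i$ is convex and continuously differentiable in $u_i$. The map $F=\col(\nabla_{u_1}f_1,\dots,\nabla_{u_N}f_N)$ is monotone and Lipschitz continuous with constant $\ell>0$.
\end{standassumption}

\begin{standassumption}
Slater's condition holds: $\mathcal C$ meets the relative interior of $\mathsf U$. (This is the case if $D\bu<b$ for some $\bu\in\mathsf U$.)
\end{standassumption}

A \emph{variational generalized Nash equilibrium} (v-GNE) is a point $\bu^*$ at which the optimality conditions of all agents hold with a common multiplier $\lambda^*$:
\begin{equation}\label{eq:KKT}
0\in\nabla_{u_i}f_i(\bu^*)+\partial g_i(u_i^*)+D_i^\top\lambda^*\quad\text{for all }i,
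\qquad D\bu^*-b\in\NC_{\R^m_{\ge0}}(\lambda^*).
\end{equation}

\subsection{Distributed GNE via operator splitting}

Agent $i$ stores a copy $\lambda_i\in\R^m$ of the multiplier and an auxiliary variable $\mu_i\in\R^m$, and shares them with its neighbors in a weighted graph.

\begin{standassumption}
The communication graph is undirected and connected.
\end{standassumption}

Let $\bL$ be its Laplacian, $\bar\bL=\bL\otimes\mathbf I_m$, $\bD=\diag(D_1,\dots,D_N)$, $\bar b=\col(b_1,\dots,b_N)$ and $g(\bu)=\sum_ig_i(u_i)$. For $\bx=(\bu,\bmu,\blam)$, define
\[
V(\bx)=\begin{bmatrix}F(\bu)+\bD^\top\blam\\ \bar\bL\blam\\ \bar b+\bar\bL(\blam-\bmu)-\bD\bu\end{bmatrix},
\qquad
T(\bx)=\partial g(\bu)\times\{0\}\times\NC_{\R^{mN}_{\ge0}}(\blam).
\]

\begin{lemma}\label{lem:op}
$V$ is monotone and Lipschitz continuous with constant $\ell_V=\ell+2|\bL|+|\bD|$, and $T$ is the subdifferential of a proper, convex, lower semicontinuous function.
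\end{lemma}
\begin{proof}
$V$ is the sum of the monotone $(\ell+|\bL|)$-Lipschitz map $\col(F(\bu),0,\bar b+\bar\bL\blam)$ and the skew-symmetric linear maps $\col(\bD^\top\blam,0,-\bD\bu)$ and $\col(0,\bar\bL\blam,-\bar\bL\bmu)$, of norms $|\bD|$ and $|\bL|$. For $T$, take the function $g(\bu)+\iota_{\R^{mN}_{\ge0}}(\blam)$.
\end{proof}

\begin{proposition}\label{prop:zer}
The set $\zer(V+T)$ is nonempty, and the $\bu$-components of its points are exactly the v-GNE.
\end{proposition}
\begin{proof}
The second row of $0\in(V+T)(\bx)$ says that all $\lambda_i$ equal some $\lambda^*$. The first row is then the first condition in \eqref{eq:KKT}. The range of $\bar\bL$ consists of the vectors whose $N$ blocks sum to zero. So the third row holds for some $\bmu$ if and only if $D\bu-b$ is a sum of $N$ elements of the convex cone $\NC_{\R^m_{\ge0}}(\lambda^*)$. This is the second condition in \eqref{eq:KKT}.

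It remains to solve \eqref{eq:KKT}. By Brouwer's theorem, the continuous self-map $\bu\mapsto\prox_{g+\iota_{\mathcal C}}(\bu-F(\bu))$ of the compact convex set $\mathcal C$ has a fixed point $\bu^*$. This point minimizes $\inner{F(\bu^*),\cdot}+g$ subject to $D\bu\le b$. A minimizer of a convex function under affine constraints has a Karush-Kuhn-Tucker multiplier whenever the relative interior of the domain contains a feasible point \cite[Thms.~28.2 and 28.3]{Roc}. This gives \eqref{eq:KKT}.
\end{proof}

\subsection{Stochastic GNEPs}

The smooth costs are expectations, $f_i(\bu)=\Ex[\hat f_i(\bu,\xi_i)]$. At iteration $k$, each agent estimates $\nabla_{u_i}f_i$ by averaging $\nabla_{u_i}\hat f_i$ over $S_k$ independent samples. Let $\xi_k$ collect these samples, and let $\hat V_k(\bx,\xi_k)$ be $V(\bx)$ with $F$ replaced by its estimate.

\begin{standassumption}\label{ass:noise}
We have $\sum_k1/S_k<\infty$, and there is $\sigma>0$ such that, for all $k$ and $\bx$,
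\[
\Ex[\hat V_k(\bx,\xi_k)]=V(\bx),\qquad \Ex\norm{\hat V_k(\bx,\xi_k)-V(\bx)}^2\le\sigma^2/S_k .
\]
\end{standassumption}

\section{A distributed algorithm}

Agent $i$ uses positive step sizes $\gamma_i,\sigma_i,\tau_i$ for $u_i,\mu_i,\lambda_i$. Let $\Psi$ be the diagonal matrix of their reciprocals, and set $\ell_{V,\Psi}=\ell_V/\lambda_{\min}(\Psi)$. Given initial points $X_0,X_1$ and deterministic parameters $\alpha_k,\rho_k$, RISFBF generates $X_k=(\bu_k,\bmu_k,\blam_k)$ by
\begin{equation}\label{eq:alg}
\left\{\begin{aligned}
Z_k&=X_k+\alpha_k(X_k-X_{k-1}),\\
Y_k&=\mathrm J_{\Psi^{-1}T}\big(Z_k-\Psi^{-1}\hat V_k(Z_k,\xi_k)\big),\\
X_{k+1}&=(1-\rho_k)Z_k+\rho_k\big[Y_k-\Psi^{-1}\big(\hat V_k(Y_k,\eta_k)-\hat V_k(Z_k,\xi_k)\big)\big].
\end{aligned}\right.
\end{equation}
Here $\xi_k$ and $\eta_k$ are batches of size $S_k$, each independent of everything drawn before it. This operator form is the one analyzed in \cite{CFGSS}.

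\begin{theorem}\label{th:main}
Let $0\le\nu<1$, $\ell_{V,\Psi}<1$, $0\le\alpha_k\le\bar\alpha<1$ and
\begin{equation}\label{eq:rho}
\rho_k=\frac{(3-\nu)(1-\bar\alpha)^2}{2(2\alpha_k^2-\alpha_k+1)(1+\ell_{V,\Psi})}.
\end{equation}
Then, almost surely, $(X_k)$ converges to a point of $\zer(V+T)$. In particular, $(\bu_k)$ converges almost surely to a v-GNE.
\end{theorem}

The proof is in Section \ref{sec:conv}.

\begin{remark}
Theorem \ref{th:main} contains \cite[Thm.~1]{CFGSS}, whose step-size condition is $\ell_{V,\Psi}<(1-\nu)/2$. That condition is what the proof in \cite{CFGSS} uses. It is printed there as $\lambda_{\min}(\Psi)<(1-\nu)/(2\ell_V)$, with $\lambda_{\min}(\Psi)$ in place of its reciprocal, and the printed inequality cannot be meant literally. Indeed, take two agents with $f_i=u_i^2/2$, $g_i=\iota_{[-1,1]}$, $D_i=0$, $b_i=1$, $\gamma_i=1$ and no noise. The printed inequality holds once $\tau_1$ is large. Yet \eqref{eq:alg} with $\bu_0=\bu_1=(1,1)$ gives $\bu_k=(1,1)$ for all $k$, while the only equilibrium is $0$.
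\end{remark}

\section{Analysis}

\subsection{Preparatory facts}

From now on, \emph{all inner products and norms are those induced by $\Psi$}, and $L=\ell_{V,\Psi}\in(0,1)$. By Lemma \ref{lem:op}, in this geometry $\Psi^{-1}V$ is monotone and $L$-Lipschitz, $\mathrm J_{\Psi^{-1}T}$ is nonexpansive, and $M=\Psi^{-1}(V+T)$ is monotone with closed graph. Define the sampling errors
\[
U_k=\Psi^{-1}\big(\hat V_k(Z_k,\xi_k)-V(Z_k)\big),\qquad
W_k=\Psi^{-1}\big(\hat V_k(Y_k,\eta_k)-V(Y_k)\big),
\]
and let $\Ex_k$ denote expectation given the samples drawn before iteration $k$. By Standing Assumption \ref{ass:noise}, both $\Ex_k\norm{U_k}^2$ and $\Ex_k\norm{W_k}^2$ are at most $\epsilon_k=\sigma^2/(\lambda_{\min}(\Psi)S_k)$, which is summable. By induction, all iterates are square integrable. Since $\eta_k$ is drawn after $Y_k$ is known, $\Ex_k\inner{W_k,Y_k-p}=0$ for every fixed $p$.

Put
\[
h_k=Z_k-Y_k,\qquad w_k=\Psi^{-1}\big(V(Z_k)-V(Y_k)\big)+U_k-W_k,\qquad G_k=h_k-w_k .
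\]
The last two lines of \eqref{eq:alg} then read
\begin{equation}\label{eq:short}
G_k-W_k\in M(Y_k),\qquad X_{k+1}=Z_k-\rho_kG_k .
\end{equation}
The first lemma says that, on average, $-G_k$ points from $Z_k$ towards every solution. It does not involve $\alpha_k$ or $\rho_k$.

\begin{lemma}\label{lem:step}
Let $\delta=L(1-L)/2$. For every $p\in\zer M$,
\[
\Ex_k\big[\norm{G_k}^2-(1+L)\inner{G_k,Z_k-p}\big]\le-\delta\,\Ex_k\norm{h_k}^2+8\epsilon_k/\delta .
\]
\end{lemma}
\begin{proof}
Let $e=\norm{U_k-W_k}$. Since $\Psi^{-1}V$ is $L$-Lipschitz and monotone, $\norm{w_k}\le L\norm{h_k}+e$ and $\inner{w_k,h_k}\ge-e\norm{h_k}$. Hence
\begin{align*}
\norm{G_k}^2-(1+L)\inner{G_k,h_k}
&=\norm{w_k}^2-L\norm{h_k}^2-(1-L)\inner{w_k,h_k}\\
&\le-2\delta\norm{h_k}^2+2e\norm{h_k}+e^2
\ \le\ -\delta\norm{h_k}^2+2e^2/\delta .
\end{align*}
By \eqref{eq:short} and the monotonicity of $M$, we have $\inner{G_k-W_k,Y_k-p}\ge0$. Therefore $\Ex_k\inner{G_k,Z_k-p}\ge\Ex_k\inner{G_k,h_k}$, and the claim follows from $\Ex_k[e^2]\le4\epsilon_k$.
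\end{proof}

\subsection{Convergence analysis of the RISFBF algorithm}\label{sec:conv}

The velocity $v_k=X_k-X_{k-1}$ obeys $v_{k+1}=\alpha_kv_k-\rho_kG_k$. If $G_k,G_{k+1},\dots$ were all zero, the iterates would come to rest at
\[
P_k=X_k+s_kv_k,\qquad s_k=\alpha_k+\alpha_k\alpha_{k+1}+\alpha_k\alpha_{k+1}\alpha_{k+2}+\cdots .
\]
The numbers $s_k$ are deterministic and satisfy
\begin{equation}\label{eq:s}
s_k=\alpha_k(1+s_{k+1}),\qquad 0\le s_k\le(1+\alpha_k)s_k\le\beta:=\frac{\bar\alpha(1+\bar\alpha)}{1-\bar\alpha}.
\end{equation}
We measure progress by the energy
\begin{equation}\label{eq:H}
H_k(p)=\norm{P_k-p}^2+(1+s_k)(\beta-s_k)\norm{v_k}^2\ \ge0 .
\end{equation}

\begin{lemma}\label{lem:energy}
For every $p$ and every $k\ge1$,
\[
H_{k+1}(p)-H_k(p)\le\rho_k(1+s_{k+1})\Big[\rho_k\Big(1+\frac{\beta}{1-\alpha_k}\Big)\norm{G_k}^2-2\inner{G_k,Z_k-p}\Big].
\]
\end{lemma}
\begin{proof}
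Write $\alpha,s,v$ for $\alpha_k,s_k,v_k$, and let $t=1+s_{k+1}$ and $r=-\rho_kG_k$. Then $s=\alpha t$ and $v_{k+1}=\alpha v+r$, so
\[
P_{k+1}=X_k+tv_{k+1}=P_k+tr,\qquad P_k=Z_k+(t-1)\alpha v .
\]
Expanding the square gives
\[
\norm{P_{k+1}-p}^2-\norm{P_k-p}^2
=t\big(2\inner{r,Z_k-p}+\norm r^2\big)+t(t-1)\big(\norm{v_{k+1}}^2-\alpha^2\norm v^2\big).
\]
Add $t(\beta+1-t)\norm{v_{k+1}}^2-(1+s)(\beta-s)\norm v^2$ to both sides. Since $s=\alpha t$, the result is
\[
H_{k+1}(p)-H_k(p)=t\big(2\inner{r,Z_k-p}+\norm r^2\big)
+t\beta\big(\norm{v_{k+1}}^2-\alpha\norm v^2\big)-\big(\beta-(1+\alpha)s\big)\norm v^2 .
\]
The last term can be dropped by \eqref{eq:s}. In the middle term, $\norm{v_{k+1}}^2-\alpha\norm v^2\le\norm r^2/(1-\alpha)$ by convexity, because $v_{k+1}=\alpha v+(1-\alpha)\frac r{1-\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{The parameters.} We have $4(2x^2-x+1)-3(1+x^2)=x^2+(1-2x)^2\ge0$. Also, $(1-x)(1+x^2)$ is decreasing, since its derivative is $-(1-x)^2-2x^2$. Applying these two facts in turn to \eqref{eq:rho} gives
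\begin{equation}\label{eq:par}
\frac{(1+L)\rho_k}{2}\le\frac{(1-\bar\alpha)^2}{1+\alpha_k^2}
\le\frac{(1-\bar\alpha)(1-\alpha_k)}{1+\bar\alpha^2}
=\frac{1-\alpha_k}{1+\beta}\le\Big(1+\frac\beta{1-\alpha_k}\Big)^{-1}.
\end{equation}
Moreover $(1-\bar\alpha)^2/4\le\rho_k\le2$. So the deterministic numbers $c_k=2\rho_k(1+s_{k+1})/(1+L)$ lie between two positive constants.

\emph{The supermartingale.} Let $p\in\zer M$, a nonempty set by Proposition \ref{prop:zer}. Lemma \ref{lem:energy}, inequality \eqref{eq:par} and Lemma \ref{lem:step} yield
\begin{align*}
\Ex_kH_{k+1}(p)-H_k(p)&\le c_k\,\Ex_k\big[\norm{G_k}^2-(1+L)\inner{G_k,Z_k-p}\big]\\
&\le-c\,\Ex_k\norm{h_k}^2+C\epsilon_k
\end{align*}
for some constants $c,C>0$. Thus $H_k(p)+C\sum_{j\ge k}\epsilon_j$ is a nonnegative supermartingale, and $H_k(p)$ has a finite limit almost surely. Taking expectations and summing gives $\sum_k\Ex\norm{h_k}^2<\infty$. The second moments of $U_k$ and $W_k$ are summable as well, so $h_k,U_k,W_k\to0$ almost surely.

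\emph{The limit.} Let $Q$ be a countable dense subset of $\zer M$. With probability one, $h_k,U_k,W_k\to0$ and $H_k(p)$ converges for all $p\in Q$. Fix such an outcome. Then $G_k\to0$, and $\norm{v_{k+1}}\le\bar\alpha\norm{v_k}+2\norm{G_k}$ forces $v_k\to0$. Consequently $X_k-Y_k$, $P_k-Y_k$ and $H_k(p)-\norm{P_k-p}^2$ all tend to zero. So $\norm{Y_k-p}$ converges for every $p\in Q$, and by density for every $p\in\zer M$.

In particular, $(Y_k)$ is bounded and has a cluster point $\bar\bx$. Since $M(Y_k)\ni G_k-W_k\to0$ and the graph of $M$ is closed, $\bar\bx\in\zer M$. Hence $\norm{Y_k-\bar\bx}$ converges, and its limit must be $0$. Thus $X_k\to\bar\bx\in\zer(V+T)$, and the $\bu$-component of $\bar\bx$ is a v-GNE by Proposition \ref{prop:zer}.
\end{proof}

\begin{remark}
The proof uses \eqref{eq:rho} only through $\inf_k\rho_k>0$ and the inequality between the two ends of \eqref{eq:par}. Theorem \ref{th:main} therefore holds for all deterministic $\rho_k$ with these two properties. For $\alpha_k\equiv\bar\alpha$, the inequality reads $\rho_k\le\frac{2(1-\bar\alpha)^2}{(1+L)(2\bar\alpha^2-\bar\alpha+1)}$, which covers the range obtained without noise in \cite{BSV}.
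\end{remark}

\section{Conclusion}

Almost sure convergence of RISFBF follows from one inequality for the forward-backward-forward direction and one for the inertial dynamics. Measuring the distance to equilibrium from the resting point $P_k$ removes the auxiliary steps of the usual inertial analysis, together with the need for monotone inertial parameters. The weights $s_k$ depend on future parameters, so the argument does not address inertia that is chosen adaptively from the samples.

\end{document}
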